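# Multi-Player Multi-Armed Bandits with More Players than Shareable Resources: Bounded Regret & Tight Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-player bandits with shareable arms, $M$ decentralized players choose among $K$ arms. Each arm pays a random per-load reward for every player on it, up to an unknown capacity. We ask what happens when the players outnumber the total capacity by $s\ge0$. We show that, up to an additive term independent of the horizon $T$, the minimax regret has order
$$M^2\log\Big(1+\frac1{s+M/\sqrt T}\Big).$$
Without a spare player the regret grows like $M^2\log T$. One spare player makes it bounded, uniformly over all horizons and reward distributions, and $s$ spare players reduce it to order $M^2/s$. Our algorithms know neither $s$ nor $T$. The additive term is $O(K^3M\log^3M)$ when players observe the load of their arm, and $O(KM^2\log^2M)$ when they only observe whether it is shared. The lower bound holds even for a centralized learner who knows $s$.

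## 1 Introduction

A learner in a stochastic multi-armed bandit keeps paying for information. Its regret grows like $\log T$ on a fixed instance [Lai and Robbins, 1985] and like $\sqrt T$ in the worst case. In the multi-player version, several learners must also coordinate through their feedback alone.

Wang, Xie and Lui [2022a] introduced a multi-player model with *shareable arms* (MMAB-SA). When $a_k$ players pull arm $k$, it pays $\min\{a_k,m_k\}X_k$, where the capacity $m_k$ and the mean $\mu_k$ of $X_k$ are unknown. Players also observe either $a_k$ (SDI feedback) or $\mathbb 1\{a_k>1\}$ (SDA feedback). Those authors treat $M<K$, extend one algorithm to $M<\sum_km_k$, and set the case of more players aside as trivial.

That case describes an overloaded network or edge cluster. The arms no longer need to be ranked, since all of them should be filled. But the players must still learn how many of them each arm needs. We ask: **how much is a spare player worth?**

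A spare player can visit a full arm at no cost. Three obstacles separate this observation from a uniform bound.

1. **Locating a capacity is costly.** All loads above $m_k$ look alike, so some resources must be left idle. Finding $m_k$ exactly can cost order $m_k^2$, which is too much when $s$ is large.
2. **Arms are learned at unrelated speeds.** Arm $k$ can take time $1/\mu_k$ to reveal anything. Other arms cannot wait for it, and players cannot afford to pay for regular meetings.
3. **A crowd silences SDA.** If every arm is shared, the feedback is constant.

This paper makes three contributions.

- We design *Claim And Verify* for SDI (`CAV-SDI`). Its regret bound involves no means or gaps, and is independent of $T$ once $s\ge1$ (Theorem 1).
- We obtain uniformly bounded regret under SDA as well (`CAV-SDA`, Theorem 2), using an alarm that costs nothing while it is silent.
- We prove a lower bound that matches the main term simultaneously in $M$, $s$ and $T$ (Theorem 3).

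For fixed $K$ and large $M$ and $T$, the results under SDI read as follows.

| Surplus $s=M-\sum_k m_k$ | Minimax regret |
|---|---|
| $s=-1$ (already with two arms) | $\Omega(\sqrt T)$ |
| $s=0$ | $\Theta(M^2\log T)$ |
| $1\le s\le M/\log^3M$ | $\Theta(M^2/s)$ |

## 2 Related Work

The closest work is Wang et al. [2022a]. Their regret bounds contain terms $(m_k^2/\mu_k^2)\log T$, which are unbounded in both $T$ and $1/\mu_k$. The same authors [2022b] study the centralized problem with fewer plays than arms. Li, Xie and Lian [2025] give regret lower bounds and a matching algorithm for a centralized problem with scarce capacity. As we recall their model, every play incurs a cost, so surplus plays are never free. Hu and Pacchiano [2025] obtain logarithmic regret when overloaded arms pay nothing.

Lattimore, Crammer and Szepesvári [2014] divide a resource among jobs whose success probabilities saturate at one. When the budget covers all jobs, they obtain gap-free regret $O(\log^2T)$. Dagan and Crammer [2018] improve this to $O(\log T)$. In that model the saturated reward is known and noiseless, whereas here it is neither. Free information is known to allow finite, instance-dependent regret in structured bandits [Lattimore and Munos, 2014]. Our bound is uniform over instances.

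We borrow several devices:

- search with noisy comparisons [Feige et al., 1994];
- confidence levels that depend on the scale [Auer and Ortner, 2010];
- musical chairs [Rosenski et al., 2016];
- sending bits by collisions [Boursier and Perchet, 2019];
- communicating only after a change [P.-A. Wang et al., 2020];
- counting players by a rally, and comparing rewards at two loads [Wang et al., 2022a].

## 3 Model Formulation

### 3.1 The Decision Model

There are $K\ge2$ arms and $M\ge K$ players. Arm $k$ has a capacity $m_k\in\{1,\dots,M\}$ and i.i.d. per-load rewards $X_{k,t}\in[0,1]$ with mean $\mu_k>0$. Arms are independent. In every slot each player pulls one arm, and an arm with load $a_{k,t}$ pays $R_{k,t}=\min\{a_{k,t},m_k\}X_{k,t}$.

The *surplus* is $s=M-\sum_km_k$. Unless stated otherwise, $s\ge0$. The optimal profiles are then those with $a_k\ge m_k$ for all $k$.

### 3.2 Online Learning Problem

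As in Wang et al. [2022a], each player on arm $k$ observes $R_{k,t}$ and the SDI or SDA signal. Players are anonymous and have private randomness. They share a clock and the arm labels. They do not know $M$, $s$, $T$, the capacities or the distributions. For $s\ge0$, the regret against an optimal profile is
$$\mathbb E[\mathrm{Reg}(T)]=\mathbb E\sum_{t\le T}\sum_k\mu_k(m_k-a_{k,t})^+ .$$
We write $\lesssim$ for inequality up to a universal constant, and set
$$\rho=s+M/\sqrt T,\qquad \Psi=M^2\log(1+1/\rho).$$

## 4 Claim And Verify for the SDI Feedback Algorithm

### 4.1 Overview of the Design

After initialization, `CAV` runs in epochs $r=1,2,\dots$. Epoch $r$ uses a guess $\sigma=\sigma_r$ for the surplus, defined by
$$M\log(1+1/\sigma)=2^r .$$
Put $\gamma=\sigma/M$, $\bar\sigma=\max\{\sigma,1\}$ and $\bar\gamma=\bar\sigma/M$. Then
$$\gamma\le2^{-r},\qquad 1/\bar\gamma\le2^{r+1},\qquad \log(1/\gamma)\le\log M+2^r/M. \tag{1}$$

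Each arm has a public *claim* $c_k$, which is reset to $1$ when an epoch starts and then only grows. Let $P=M-\sum_kc_k$ be the number of unclaimed players. An epoch has two parts.

- **Exploration-exploitation phase.** Each arm raises its claim at its own pace, and changes are announced in communication phases. This phase ends as soon as $P<\sigma$, which may never happen.
- **Holding phase.** For $\lceil\gamma^{-2}\rceil$ slots, at least $c_k$ players pull each arm $k$.

### 4.2 Initialization Phase

All players pull arm 1 once and learn $M$. Each draws a private uniform label in $[0,1]$. The order of the labels defines ranks, which are never computed in full.

If the players with labels at most $z$ pull arm 1 and the others pull arm 2, everyone learns how many labels are at most $z$. Bisection on $z$ therefore separates the ranks up to any given $j$ from the rest. This takes $O(\log(2/g))$ slots, where $g$ is the smallest distance between two labels. For $k\le K$, the player of rank $k$ is the *keeper* of arm $k$.

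### 4.3 Exploration-Exploitation Phase

**The test.** For integers $1\le w\le x$, the procedure $\mathrm{Test}(x,w,\delta)$ distinguishes $m_k\le x$ from $m_k\ge x+w$. Put $b=x+w$, $\eta=w/b$ and $N=128\eta^{-2}\log(1/\delta)$.

The test collects pairs $(U_i,V_i)$, the rewards at loads $x$ and $b$, each divided by $b$. It stops once $\sum_i(U_i+V_i)\ge N$. It answers YES if
$$\sum_i(V_i-U_i)\ge\frac\eta4\sum_i(U_i+V_i),$$
and NO otherwise. Stopping on accumulated reward is what removes $\mu_k$ from the regret.

**Attempts.** Each arm runs the following procedure on its claim $c$. Here $\kappa$ is a small universal constant.

> **Algorithm 1: `CAV.Attempt`**
>
> 1. *Doubling.* Set $w\leftarrow c$ and run $\mathrm{Test}(c+w-1,\,w,\,\kappa(\gamma/M)^3)$. On YES, set $c\leftarrow2c$ and repeat this step. On NO, set $n\leftarrow2c-1$.
> 2. *Search.* While $n>\max\{1,\gamma c\}$, set $w\leftarrow\lfloor(n+1)/3\rfloor$ and run $\mathrm{Test}(c+w-1,\,w,\,\kappa(\gamma c/n)^3)$. On YES, set $c\leftarrow c+w$. After either answer, set $n\leftarrow n-w$.
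> 3. *Verification.* For $i=1,2,\dots$, set $c\leftarrow c+n-1$, then $n\leftarrow\lceil n/2\rceil$, and run $\mathrm{Test}(c,\,n,\,\kappa2^{-i})$. On YES, start a new attempt with the current $c$.

Answers are processed one arm at a time. Whenever a doubling or search test that has not yet been processed has $2w-1>P$, it is abandoned with a *forced NO*.

The search narrows the candidates to $\{c,\dots,c+n-1\}$ and stops at relative precision $\gamma$. Verification normally runs forever at loads of at least $m_k$, where it costs nothing. It also moves the claim upward by shrinking steps. This avoids paying for a long time to detect a shortage of a single player.

**Sharing the players.** During a test, arm $k$ keeps $\ell_k$ *residents*, including its keeper, and is sampled at frequency $q_k$:

| Current test | $\ell_k$ | $q_k$ |
|---|---|---|
| doubling, $c=1$ | $1$ | $1/K$ |
| doubling or search, $c\ge2$ | $c-\lceil w/2\rceil$ | $1$ |
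| verification | $c$ | $\min\{1,\bar\gamma c\}$ |

The other players form a *pool*. Arms with wide tests thus lend players to the pool, which lets many tests run at once.

Lemma 2 constructs a public *cycle* of at most $28K$ slots. In it, residents stay on their arms and pool players give arm $k$ at least $Kq_k$ pairs. The phase consists of *blocks*, each a cycle followed by the patrol described next. Tests start, and answers are processed, between blocks.

### 4.4 Communication Phase

A finished test produces a *report*, unless it is a verification test with $n=1$ that answered NO. Such an answer changes nothing public.

The patrol has $K$ slots. Pool players sit on arm 1 and residents sit on their own arms. The exception is that every keeper with a report pulls arm $j$ in slot $j$.

If some keeper other than $j$ has a report, the load of arm $j$ is too high in slot $j$. If only keeper $j$ has one, that load is too low in the other slots. So everyone learns whether a report exists. If one does, each keeper broadcasts two bits (no report, YES or NO) by the counting method of Section 4.2.

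The players then update the claims and the cycle. Roles are assigned by intervals of ranks, so $O(K^2)$ bisections tell every player what to do.

### 4.5 Regret Bound of `CAV-SDI`

**Theorem 1.** *For every instance with $s\ge0$ and every $T$, `CAV-SDI` satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\lesssim M^2\log\Big(1+\frac1{s+M/\sqrt T}\Big)+K^3M\log^3M .$$
*In particular, for $s\ge1$ the regret is $O(M^2/s+K^3M\log^3M)$ at all horizons.*

The proof is in Appendix B. The first term pays for locating the capacities and does not depend on $K$. The second pays mainly for communication.

## 5 Claim And Verify for the SDA Feedback Algorithm

Under SDA, one player cannot alert a crowded arm by joining it. For this reason Wang et al. [2022a] communicate at prearranged times. We use the fact that all residents of an arm observe the *same* rewards. They finish their test together, and can signal by leaving together.

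**Initialization.** All players pull arm 2 unless told otherwise. Stage $j=1,2,\dots$ offers $2^j$ fresh tickets and has $j+3$ rounds, each with one slot per ticket. A ticket holder pulls arm 1 in the slot of its ticket. Every other player pulls arm 1 in one uniformly chosen slot of the round, and takes that ticket if it is alone.

In one further round, the holders act as before and the ticketless players pull arm 1 throughout. Everyone thus learns whether all players have tickets. If not, the next stage begins.

Once all have tickets, bits can be sent in prearranged slots. The receiver pulls arm 1, and the sender joins it exactly when the bit is 1. Place the tickets at the leaves of a binary tree, and represent each node by the smallest ticket in use below it.

Going up the tree, sibling representatives exchange their numbers of players, with an absent sibling heard as zero. Going down, each representative sends its right child $M$ and the number of players to that child's left. After $O(j2^j)$ slots, everyone knows $M$ and its own rank.

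**Communication.** The residents of an arm change only when that arm's public state changes, and all of them run its test. A block now consists of $M$ cycles and a patrol. The patrol has one slot for each arm $k$ and each player $i$ who is not a resident of $k$. In that slot:

- player $i$ pulls arm $k$;
- if $i$ is a resident elsewhere, a pool player covers its seat (the pool is nonempty because $P\ge1$);
- all other pool players avoid arm $k$;
- the residents of $k$ leave it exactly when they have a report, and all remaining residents stay in place.

Player $i$ is alone exactly when arm $k$ has a report. For each reporting arm, its slots are then repeated, with the residents leaving exactly when the answer is YES. In a slot that carries no report, every arm $j$ keeps load at least $\ell_j$. Everything else is as in Section 4.

**Theorem 2.** *For every instance with $s\ge0$ and every $T$, `CAV-SDA` satisfies*
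$$\mathbb E[\mathrm{Reg}(T)]\lesssim\Psi+KM^2\log^2M .$$

The proof is also in Appendix B.

## 6 Lower Bound & Applications

### 6.1 Regret Lower Bound

**Theorem 3.** *Let $M\ge32$, $2\le K\le M/2$, $0\le s\le M/32$ and $T\ge1$. For every algorithm, even a centralized one that knows $s$ and $T$, some instance with surplus $s$ has $\mathbb E[\mathrm{Reg}(T)]\gtrsim\Psi$. For $K=2$ and $s=-1$, some instance has $\mathbb E[\mathrm{Reg}(T)]\gtrsim\sqrt T$.*

The proof is in Appendix C. In this range with $s\ge0$, the minimax regret is $\Theta(\Psi)$ whenever $1+\rho\le M/(K\log M)^3$, both centrally and under SDI.

Under SDA, Theorem 2 is tight for $s=0$ as $T\to\infty$. For fixed $K$ and $s\ge1$, it is tight up to a factor $\log^2M$ once $T\ge M^2$.

### 6.2 Systems Not Known to Be Overloaded

`CAV` never compares arms, so it should not be used alone when $s<0$. It can be combined with any algorithm designed for that case.

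**Corollary 4.** *Let $\mathcal A$ be any decentralized algorithm for the same feedback. Replace each holding phase by a fresh run of $\mathcal A$ of the same length.*

1. *If $s\ge1$, the bounds of Theorems 1 and 2 increase by at most $O(M^3)$.*
2. *On any instance with $s<0$ where $\mathcal A$ has regret logarithmic in its horizon, the combined algorithm has regret $O(\log T)$, with an instance-dependent constant.*

## 7 Conclusion

When players outnumber resources, the regret of MMAB-SA is governed by $M^2\log(1+1/(s+M/\sqrt T))$. A single spare player removes all dependence on the horizon, under either type of feedback. We have not optimized the constants or the additive terms. In particular, whether the $1/s$ decay can be attained under SDA remains open.

## A Algorithmic Detail of `CAV`

### A.1 The Test

Consider an arm with capacity $m$ and mean $\mu$. A test *errs* if it answers YES although $m\le x$, or gives an unforced NO although $m\ge x+w$.

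Loads are chosen before rewards are drawn, so the pairs of a test are i.i.d. given the history at its start. If a test is interrupted, we extend it with fictitious pairs for the analysis.

**Lemma 1.** *Let $\delta\le1/2$. Given the history at its start, $\mathrm{Test}(x,w,\delta)$ errs with probability at most $\delta$. If $m\ge b/9$, its number of pairs $\tau$ satisfies $\|\mu\tau\|_2\lesssim(x/w)^2\log(1/\delta)$.*

*Proof.* Let $S=U+V$.

- If $m\le x$, then $\mathbb E(V-U)=0$. Put $\zeta=V-U-\eta S/8$.
- If $m\ge b$, then $\mathbb E(V-U)=\eta\mu\ge\eta\,\mathbb ES/2$. Put $\zeta=3\eta S/8-(V-U)$.

In both cases $\mathbb E\zeta\le-\eta\,\mathbb ES/8$. Since $\eta\le1/2$, we have $|\zeta|\le\min\{11/8,\,19S/16\}$, and so $\zeta^2\le2S$.

For $\lambda=\eta/16$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\mathbb Ee^{\lambda\zeta}\le1$. Hence $\exp(\lambda\sum_i\zeta_i)$ is a nonnegative supermartingale. An error implies $\sum_{i\le\tau}\zeta_i\ge\eta N/8$, which has probability at most $e^{-\eta^2N/128}=\delta$.

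For the duration, note that $\mathbb ES\ge\mu/9$ and $\operatorname{Var}S\le2\,\mathbb ES$. By Chebyshev's inequality, a batch of $\lceil2N/\mathbb ES\rceil$ pairs has total below $N$ with probability at most $4/N\le1/2$. The number of batches is therefore dominated by a geometric variable, and $\|\tau\|_2\lesssim N/\mu$. ∎

### A.2 Claims and Cycles

The following facts come directly from Algorithm 1.

**(F1)** In doubling and search, $w\le c$. In search, $n\le2c$ and $n/4\le w\le n/2$, so each step multiplies $n$ by a factor in $[1/2,3/4]$. In every test, $c\le3\ell$ and $b\le9\ell$.

**(F2)** If the search ends at $(c_0,n_0)$, then $\gamma c_0/4\le n_0\le\max\{1,\gamma c_0\}$. For the lower bound, the last step at most halves $n$ and at most doubles $c$; if there is no step, $n_0\ge c_0$. Each verification step at least halves $n-1$. So verification raises the claim by at most $2(n_0-1)\le2\gamma c_0$ in total.

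**(F3)** While the phase runs, $P\ge\bar\sigma$, because $P$ is an integer. A claim rises either by $w\le2w-1\le P$ or by $n-1\le\sigma\le P$. Hence $P$ never becomes negative.

**Lemma 2.** *There is a cycle of at most $28K$ slots, determined by the public state, in which residents stay on their arms and arm $k$ receives at least $Kq_k$ pairs.*

*Proof.* The pool has $F=P+\sum_k(c_k-\ell_k)$ players, and arm $k$ needs at most $h_k=b_k-\ell_k$ of them. We have $h_k\le F$, by the forced-NO rule in doubling and search, and by $n\le\bar\sigma$ in verification.

In the three rows of the table in Section 4.3, $q_kh_k$ is at most $1/K$, $5(c_k-\ell_k)$ and $\bar\gamma c_k$ respectively. Therefore
$$\sum_kq_kh_k\le1+5\sum_k(c_k-\ell_k)+\bar\sigma\le5F.$$

Make $\lceil Kq_k\rceil\le K$ copies of arm $k$, each of size $h_k$. Their total size is at most $6KF$. List them by decreasing size, with copies of one arm adjacent, and deal them cyclically into $K$ rows. No row contains an arm twice.

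Each item after the first in a row is at most the average of the $K$ items preceding it in the list. So each row has size at most $F+6F=7F$.

In each row, put arm 1 in a group of its own. Pack the other arms in order into groups of size at most $F$, opening a new group only when necessary. Any two consecutive groups of the latter kind have total size above $F$, so a row has at most 14 groups.

Give each group two slots, one at the loads $x_k$ and one at the loads $b_k$. Unused pool players pull an arm outside the group, and such an arm always exists. ∎

## B Regret Analysis of `CAV` (Theorems 1 and 2)

Let $B=K$ under SDI and $B=KM$ under SDA. A block has at most $29B$ slots and gives arm $k$ at least $Bq_k$ pairs.

We first fix an epoch $r$, condition on the history at its start, and bound its regret over its whole, possibly infinite, duration. Under SDI we also condition on the labels.

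### B.1 Exploration-Exploitation Phase

Let $J_k$ be the largest value of $(c_k-m_k)^+$ during the epoch, and let $J=\sum_kJ_k$. Define the *reachable capacity*
$$\tilde m_k=\min\{m_k,\;c_k+P\}.$$
It never increases during the epoch, since $c_k+P=M-\sum_{j\ne k}c_j$. Let $Z_k$ be the sum of $\mu_k(\tilde m_k-\ell_k)^+$ over all slots of all blocks, and put $Q=2^r+(B+\log M)\log M$.

**Lemma 3.** *For a small enough universal $\kappa$, and for any sign of $s$,*
$$\|Z_k\|_2\lesssim m_kQ,\qquad\|J_k\|_2\lesssim\gamma m_k .$$
*Arm $k$ makes at most two attempts in expectation.*

*Proof.* Drop the index $k$. In Steps 1–3, condition on the start of an attempt and let $y=\max\{m,c\}$ at that time.

**Step 1: the effect of errors.** Define $W$ from the first error in doubling or search. Set $W=M$ if it occurs in doubling, $W=n$ if it occurs in search with current value $n$, and $W=0$ if there is none. We claim that throughout the search, including at its end,
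$$c\le y+W,\qquad\tilde m\le c+n-1+W. \tag{2}$$

Before the first error, both inequalities hold without $W$. A YES that is not an error implies $m\ge c+w$, and in search it leaves $c+n$ unchanged. A NO that is not an error, forced or not, implies $\tilde m\le c+2w-2$. The new value of $n$ is at least $2w-1$.

After a first error in search at $(c',n')$, the claim stays in $[c',c'+n'-1]$, while $c'\le y$ and $\tilde m\le c'+n'-1$. This gives (2). After an error in doubling, (2) holds because $c,\tilde m\le M$.

By (2), (F2) and $\gamma\le1/2$, the claim never exceeds
$$y+2\gamma y+2W \tag{3}$$
during the attempt.

If no test errs, the first verification test has $c\ge\tilde m$. Since $P\ge1$, this forces $c\ge m$, and any later YES would be an error. Thus *a further attempt occurs only after an error*.

**Step 2: the probability of errors.** There are at most $1+\log_2M\le M$ doubling tests. Along the search, $u=\gamma c/n$ stays below 1 and grows by a factor at least $4/3$ at each step. Summing the error probabilities of all tests, including those in verification, gives
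$$\mathbb P(\text{some test errs})\le C\kappa. \tag{4}$$
Before the first error $c\le y$, and the values of $n$ decrease geometrically. Hence
$$\mathbb EW^2\le M^3\kappa(\gamma/M)^3+\kappa\,\mathbb E\sum_{\text{search}}n^2\min\{1,\gamma y/n\}^3\le C\kappa(\gamma y)^2. \tag{5}$$
Here $C$ does not depend on $\kappa$. Fix $\kappa\le1/100$ such that $16C\kappa\le1/4$.

**Step 3: the cost of an attempt.** Consider its $j$-th test, and let $D=(\tilde m-\ell)^+$ when that test starts. The test occupies at most $29(B+\tau/q)$ slots. Let $\xi_j$ be its contribution to $Z$.

If $D=0$, then $\xi_j=0$. Otherwise $m>\ell$, so (F1) gives $c<3m$ and $b<9m$. By Lemma 1, the conditional $L^2$ norm of $\xi_j$ is at most a constant times
$$A_j=D\Big(B+\frac{(x/w)^2\log(1/\delta)}{q}\Big).$$
Split each $\xi_j$ into its conditional mean and a martingale difference. The means sum to $O(\sum_jA_j)$, and the martingale has second moment $O(\mathbb E\sum_jA_j^2)$. Therefore $\|\sum_j\xi_j\|_2\lesssim\|\sum_jA_j\|_2$. We bound the last sum in three parts.

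*Doubling.* Here $D\le m$ and $x/w\le2$. At most one test has $q=1/K$, and the others have $q=1$. By (1), the sum is at most a constant times
$$mB\log M+m(K+\log M)(\log M+2^r/M)\lesssim mQ.$$

*Search.* The terms $DB$ total $O(mB\log M)$. For the remaining terms, let $\varphi(u)=u^2\log(e/u)$, which increases on $(0,1]$. By (2), $D\le2n+W$. So these terms total at most a constant times
$$\gamma^{-2}\sum(n+W)\varphi(u),$$
where the sum is over tests with $D>0$. These tests have $u\le\min\{1,3\gamma m/n\}$. Both $n$ and $u$ vary geometrically, which gives two cases.

- Suppose $\gamma m\ge1$. Then $\sum n\varphi(u)\lesssim\gamma m$ and $\sum\varphi(u)\lesssim1$. By (5), the $L^2$ norm is $O(y/\gamma)$. Since $\sigma\ge1$ here, this is $O(y2^r)$ by (1).
- Suppose $\gamma m<1$. Then $\sum\varphi(u)\le\sum n\varphi(u)\lesssim\varphi(\gamma m)$. Also $\|1+W\|_2\lesssim y/m$. So the $L^2$ norm is at most a constant times
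$$ym\log\Big(1+\frac1{\gamma m}\Big)\le yM\log\Big(1+\frac1{\gamma M}\Big)=y2^r .$$

*Verification.* By (2), $D\le W$. We claim that the $i$-th test has $(x/w)^2/q\lesssim4^i\bar\gamma^{-2}$. If $q=1$, this follows from $x/w\lesssim2^i\min\{1/\gamma,M\}$, which holds by (F2). If $q<1$, then $(x/w)^2/q\le c/\bar\gamma\le\bar\gamma^{-2}$.

If test $i$ has $D>0$, then its claim is below $m$. In that case each earlier verification test answered NO although $m\ge x+w$, so all of them erred. Given the history at the start of verification, which determines $W$, this has probability at most $\kappa^{i-1}$. By (1) and (5), the $L^2$ norm of this part is at most a constant times
$$\|W\|_2\,(B+\bar\gamma^{-2})\sum_{i\ge1}i\,4^i\kappa^{(i-1)/2}\lesssim\gamma y(B+\bar\gamma^{-2})\lesssim yQ .$$

The whole attempt therefore contributes $O(yQ)$ in $L^2$.

**Step 4: summing over attempts.** Let $Y_i$ be the value of $y$ in attempt $i$, or zero if that attempt never starts. Then $Y_1\le m$. By (3)–(5),
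$$\mathbb EY_{i+1}^2\le16C\kappa\,\mathbb EY_i^2\le\mathbb EY_i^2/4 .$$
Hence $\sum_i\|Y_i\|_2\le2m$. Minkowski's inequality and Step 3 bound $Z$. In the same way, (3) and (5) give $\|J_k\|_2\lesssim\gamma\sum_i\|Y_i\|_2$. Finally, (4) bounds the number of attempts. ∎

Now let $s\ge0$. Lemma 3 gives $\|J\|_2\lesssim\sigma$. At all times,
$$\sum_k(m_k-c_k)^+=P-s+\sum_k(c_k-m_k)^+\le P-s+J. \tag{6}$$
If $\tilde m_k<m_k$, then $\tilde m_k-\ell_k\ge P\ge\bar\sigma$, and (6) gives $m_k-\tilde m_k\le J$. So in every case
$$(m_k-\ell_k)^+\le(1+J/\bar\sigma)(\tilde m_k-\ell_k)^+ .$$
Every block slot that carries no report has loads at least $\ell_k$. By the Cauchy–Schwarz inequality, these slots have expected regret at most
$$\|1+J/\bar\sigma\|_2\sum_k\|Z_k\|_2\lesssim MQ. \tag{7}$$

### B.2 Holding Phase

By (6), each slot costs at most $P+J$, where $P<\sigma$.

If $\sigma>1$, the expected cost of the phase is $O(\sigma\gamma^{-2})=O(M/\bar\gamma)$.

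If $\sigma\le1$, then $P=0$. Since $J$ is an integer, $\mathbb EJ\le\mathbb EJ^2\lesssim\sigma^2$. The expected cost is $O(M^2)=O(M/\bar\gamma)$.

By (1), both costs are $O(M2^r)$.

### B.3 Initialization and Communication Phases

Any slot costs at most $M$. An attempt produces $O(\log M)$ reports, so an epoch has $O(K\log M)$ reports in expectation.

*SDI.* Each report, and each of the two changes of phase, takes $O(K^2\log(2/g))$ slots. Since $\mathbb P(g<z)\le M^2z$, we have $\mathbb E\log(2/g)\lesssim\log M$. All other estimates hold uniformly in the labels, so we may average this factor. Put $\Gamma=K^3M\log^2M$.

*SDA.* Each report takes at most $2M$ slots. Put $\Gamma=KM^2\log M$.

In an SDA initialization stage with $2^j\ge2M$, a ticketless player succeeds in each round with probability at least $1/2$. The stage thus fails with probability at most $M2^{-j-3}\le1/16$. Its length is $O(j2^j)$, so initialization takes $O(M\log M)$ slots in expectation and costs $O(\Gamma)$.

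Combining these estimates with (7) and Section B.2, epoch $r$ costs $O(M2^r+\Gamma)$ under either feedback.

### B.4 Summing over Epochs

Let $\varepsilon\le1/4$ be a small constant, and let $r_0$ be the first epoch with $\sigma_{r_0}\le\varepsilon\rho$. We claim that epoch $r_0+j$ starts by time $T$ with probability at most $4^{-j}$.

- If $s\le M/\sqrt T$, then $\sigma_{r_0}\le M/\sqrt T$. The holding phase of epoch $r_0$ has length at least $T$, so no later epoch starts in time.
- Otherwise $\sigma_r\le2\varepsilon s$ for all $r\ge r_0$. By (6), such an epoch can end only if $J\ge s-P>s/2$. By Markov's inequality this has conditional probability $O(\varepsilon)$, which is at most $1/4$ for small $\varepsilon$.

The total regret is therefore $O(M2^{r_0}+\Gamma r_0)$. The minimality of $r_0$ and the inequality $\log(1+z/\varepsilon)\le\varepsilon^{-1}\log(1+z)$ give $M2^{r_0}\lesssim M+\Psi$.

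Applying $z\le2^z$ to $z=r_0-\log_2(\Gamma/M)$ gives $\Gamma r_0\le M2^{r_0}+\Gamma\log_2(\Gamma/M)$. Since $K\le M$, the regret is $O(\Psi+\Gamma\log M)$. This proves Theorems 1 and 2. ∎

### B.5 Proof of Corollary 4

Let $s\ge1$. Only the holding phases change, and that of epoch $r$ now costs at most $2M^3/\sigma_r^2$. Since $\sigma_{r+1}\le\sigma_r/2$, the epochs with $\sigma_r>1$ contribute $O(M^3)$.

An epoch with $\sigma_r\le1$ reaches its holding phase only if $J\ge1$, which has conditional probability $O(\sigma_r^2)$. So each such epoch adds $O(M^3)$ in expectation if it starts, and the expected number that start is $O(1)$.

Let $s<0$, and allow constants to depend on the instance. In every block, $P\ge1$ and some arm has $c_k<m_k$. That arm has $\tilde m_k>\ell_k$. The number of block slots is thus at most $\sum_kZ_k/\min_k\mu_k$, whose expectation is $O(2^r)$ by Lemma 3.

Communication costs $O(1)$ per epoch, and the run of $\mathcal A$ costs $O(\log(1/\gamma))=O(2^r)$. An epoch $r\ge2$ starts by time $T$ only if $M^2/\sigma_{r-1}^2\le T$, which implies $2^r=O(\log T)$. Summing over $r$ finishes the proof. ∎

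## C Regret Lower Bound (Theorem 3)

A centralized learner knows the loads, so SDI and SDA give it no further information. We use the Bretagnolle–Huber inequality [Tsybakov, 2009, Lemma 2.6]:
$$\int\min\{d\mathbb P,d\mathbb P'\}\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}.$$

Suppose that two instances have per-slot regrets summing to at least $d$ for every profile. Let $R$ be the larger of their regrets at time $T$. Let $\mathrm{KL}_n$ be the divergence between their histories up to time $n\le T$. Applying the inequality in each of the first $n$ slots gives
$$R\ge\tfrac14\,n\,d\,e^{-\mathrm{KL}_n}. \tag{8}$$

**A distribution that hides its scale.** Let $G$ have density $z^2e^{-z}/2$ on $(0,\infty)$, and put $X=e^{-G}/2$. Then $\mathbb EX=1/16$ and $\mathbb EG^{-1}=\mathbb EG^{-2}=1/2$. For $\theta\ge0$, the inequality $\log(1+z)\ge z-z^2/2$ gives
$$\mathrm{KL}(X,e^\theta X)=\theta-2\,\mathbb E\log(1+\theta/G)\le\theta^2/2. \tag{9}$$

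**Two instances.** In the first instance, every arm has per-load reward $X$, and arms $3,\dots,K$ have capacity one. Arms 1 and 2 split the remaining capacity $M-s-K+2$ as evenly as possible. Thus $m_1,m_2\ge M/5$.

Let $\Delta=s+\lceil\rho/32\rceil$, which is at most $M/10$. The second instance gives these two arms capacities $m_1+\Delta$ and $m_2-\Delta$. It also multiplies the per-load reward of arm 2 by $m_2/(m_2-\Delta)\le2$. Both instances have surplus $s$ and rewards in $[0,1]$.

Filling all arms in both instances at once would take $M-s+\Delta$ players. All means are at least $1/16$, so (8) holds with $d=(\Delta-s)/16$.

At any load, the reward of arm 1 or 2 in the second instance is distributed as $e^\theta$ times its reward in the first, for some $0\le\theta\le10\Delta/M$. By (9), each slot contributes $O(\Delta^2/M^2)$ to the divergence.

**Case $\rho\ge1$.** Here $\Delta\le3\rho$ and $d\ge\rho/512$. Take $n=\lceil M^2/\rho^2\rceil\le T$. Since $\rho\le2M$, we have $\mathrm{KL}_n=O(1)$. Then (8) gives $R\gtrsim M^2/\rho\ge\Psi$.

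**Case $\rho<1$.** Here $s=0$, $\Delta=1$ and $T>M^2$. The first instance has a unique optimal profile, and at that profile the two instances generate identically distributed rewards. Every other profile costs at least $1/16$ in the first instance.

Hence $\mathrm{KL}_T\le Cz$, where $z=R/M^2$ and $C$ is universal. Now (8) gives $64ze^{Cz}\ge T/M^2$, and so
$$e^{(C+64)z}\ge(1+64z)e^{Cz}\ge1+T/M^2\ge1+1/\rho .$$
Thus $R\gtrsim\Psi$.

**Surplus $-1$.** Take $K=2$ and $m_1+m_2=M+1$. Use Bernoulli rewards with means $1/2\pm\alpha$, where $\alpha=1/(4\sqrt T)$, and swap the means to obtain the second instance.

When arm 1 is better, any profile with $a_1<m_1$ costs at least $2\alpha$. When arm 2 is better, any profile with $a_1\ge m_1$ costs at least $2\alpha$. Since $\mathrm{KL}_T=O(T\alpha^2)=O(1)$, (8) gives $R\gtrsim\sqrt T$. ∎
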